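\documentclass[11pt]{article}

\usepackage{times,latexsym,amsmath,amsfonts,amsthm}
\usepackage{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}

\def\Ex{\operatorname{\mathbb{E}}}
\def\Pr{\operatorname{\mathbb{P}}}
\def\sign{\operatorname{sign}}
\def\Leb{\operatorname{Leb}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\D{\mathbb{D}}
\def\FF{\mathcal{F}}
\def\XX{\mathcal{X}}

\begin{document}

\title{Honest Confidence Bands for Isotonic Quantile Curves\\ under Sequential Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract.}
We construct confidence bands for an isotonic quantile curve which keep their level even if each covariate value depends on the earlier responses. They satisfy the width bounds of D\"umbgen and L\"uthi (2022), with $\log(n)$ reduced to at most an iterated logarithm on flat pieces and next to jumps. If the covariate values may be chosen, a single design yields the uniform rate $(\log(n)/n)^{1/3}$ for every H\"older exponent $\beta \in (0,1]$, the rate $n^{-1/3}$ for $\beta > 1$, and exponential accuracy for the location of jumps. Matching lower bounds are given.

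\section{Introduction}

Consider pairs $(X_1,Y_1), \ldots, (X_n,Y_n)$ which are observed one after another, where $X_i$ lies in a real interval $\XX$ and $Y_i \in \R$. Suppose that for some unknown distribution functions $F(\cdot \,|\, x)$,
\begin{equation}
\label{eq:model}
	\Pr(Y_i \le y \,|\, X_1,Y_1,\ldots,X_{i-1},Y_{i-1},X_i) \ = \ F(y \,|\, X_i) .
\end{equation}
No restriction is placed on how $X_i$ depends on the past. Thus \eqref{eq:model} covers independent pairs as well as autoregressions and adaptive experiments. Fix $\gamma \in (0,1)$, and let $Q(x)$ be a $\gamma$-quantile of $F(\cdot\,|\,x)$. A band $(L,U)$ is called honest at level $1-\alpha$ if
\[
	\Pr(L \le Q \le U \ \text{on} \ \XX) \ \ge \ 1 - \alpha
\]
in every model in which $Q$ is isotonic.

For independent pairs, \citet{DL2022} obtained such a band from binomial tests on intervals, extending \citet{DJ2004}; related bands are due to \citet{YB2019}, \citet{CS2021} and \citet{Detal2022}. With $\rho_n := \log(n)/n$, their Theorem~2 bounds the distance between band and curve by a multiple of $\sqrt{\rho_n/t}$ at distance $t$ from the end of a flat piece, and by a multiple of $\rho_n^{\beta/(2\beta+1)}$ under H\"older continuity with exponent $\beta \le 1$. It also shows that jumps are located up to $O(\rho_n)$. The multiscale bands of \citet{D2003} and \citet{DMS2024} for Gaussian white noise pay $\log(e/t)$ instead of $\log(n)$ at scale $t$. This removes the logarithm in the interior of a flat piece, but not at distances $t = n^{-a}$. Moreover, in the white noise model no honest band improves on the uniform rate $\rho_n^{1/3}$ at any smooth curve with positive slope \citep[Theorem~4.2]{D2003}.

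The band of \citet{DL2022} can have coverage probability tending to zero under \eqref{eq:model}. In Section~\ref{sec:Construction} we build a different band which is honest for every design. Its multiplicity correction is spent on a sparse set of points, some of which are determined by the unknown curve itself. We also describe a design for the case that the $X_i$ may be chosen. It uses the probabilistic bisection of \citet{H1963} and \citet{BZ1974}; see \citet{KK2007} and \citet{GP2023} for noisy binary search with monotone probabilities, and \citet{MN2021} for its use in learning distribution functions. A second ingredient is testing in a fixed order \citep{HB1999}, along with the fact that checking many noisy statements is cheaper than learning them \citep{FRPU1994}.

Section~\ref{sec:Asymptotics} contains the two main results. The first one extends Theorem~2 of \citet{DL2022} to the model \eqref{eq:model} and replaces $\log(n)$, on flat pieces and at jumps, with a factor of order $\log\log\min(1/t,nt)$. On regular designs, jumps are then located up to $O_p(1/n)$. An iterated logarithm is known to occur in point estimation of piecewise constant isotonic signals \citep{GHZ2020}. The second result concerns our own design. Here $\rho_n^{\beta/(2\beta+1)}$ becomes $\rho_n^{1/3}$ for all $\beta \le 1$, the rate for $\beta > 1$ is $n^{-1/3}$, and jumps are located up to $e^{-cn}$. Coverage still rests on isotonicity alone. By contrast, sequential designs do not improve minimax rates over H\"older classes without a shape constraint \citep{CWN2005}. Adaptive sampling has been studied for noiseless monotone functions in $L^p$ by \citet{GGM2023}, and for noisy convex functions, up to logarithmic factors, by \citet{SJSG2018}. The latter authors point out that a procedure tailored to one fixed function can avoid a logarithmic factor; ours avoids it at all smooth curves at once. Section~\ref{sec:Lower} provides the lower bounds.

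\section{Construction of the bands}
\label{sec:Construction}

Throughout, $Q$ is isotonic, and we set $Q := -\infty$ to the left and $Q := \infty$ to the right of $\XX$. The mirror image of a construction is obtained by applying it to $(-X_i,-Y_i)$ and $1-\gamma$ and reflecting the result. This turns lower bounds into upper bounds. For an interval $B$, let $N(B) := \#\{i \colon X_i \in B\}$ and $S(B,r) := \#\{i \colon X_i \in B, Y_i \le r\}$. We write $Y_{B:c}$ for the $c$-th smallest response with covariate in $B$, and $Y_{B:c} := -\infty$ if $c \le 0$.

To see why a new construction is needed, let the $Y_i$ be independent with one continuous distribution and $Q \equiv 0$. Put half of the design points on a regular grid. Place the others in one gap of that grid by bisection, moving to the left half after a positive response and to the right half otherwise. This is the usual adversary for thresholds in online learning \citep{L1988}. It produces about $(1-\gamma)n/2$ adjacent design points with positive responses. The lower bound of \citet{DL2022} is positive at the right end of such a run, so its coverage probability tends to zero.

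Our only probabilistic tool is the following. Let $\FF_{i-1}$ be the $\sigma$-field on which we condition in \eqref{eq:model}, and let $\FF_n$ be generated by all data. Let $J_i \in \{0,1\}$ be $\FF_{i-1}$-measurable and $W_i$ be $\FF_i$-measurable. Suppose that on $\{J_i = 1\}$, the conditional distribution of $W_i$ has mean at most $0$ and lives on an interval of length $b$. Put $T_m := \sum_{i \le m} J_i W_i$ and $N_m := \sum_{i \le m} J_i$. By the lemma of \citet{Hoe1963}, $\exp(\kappa T_m - \kappa^2 b^2 N_m/8)$ is a supermartingale for each $\kappa > 0$. Hence the maximal inequality yields, for $s,y,M > 0$,
\begin{align}
\label{ineq:H1}
	\Pr \bigl( T_m \ge s/\kappa + \kappa b^2 N_m/8 \ \text{for some} \ m \bigr) \ &\le \ e^{-s} , \\
\label{ineq:H2}
	\Pr \bigl( T_m \ge y \ \text{and} \ N_m \le M \ \text{for some} \ m \bigr) \ &\le \ \exp \bigl( - 2y^2/(b^2M) \bigr) .
\end{align}

\paragraph{Pointwise bounds.}
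Let $K := \lfloor \log_2 n \rfloor$, and for integers $k,\nu$ let
\[
	w_k := \frac{1}{2(|k|+1)(|k|+2)} , \quad
	v_k := \frac{w_k + w_{k-K}}{2} , \quad
	\pi_{k,\nu} := - \log(v_k w_{\nu+k-K}) .
\]
Then $\sum_k v_k \le 1$ and $\sum_{k,\nu} e^{-\pi_{k,\nu}} \le 1$. The intervals $[p2^{-k},(p+1)2^{-k})$, $p \in \Z$, form generation $k \in \Z$. For such an interval $B$ with $2^\nu \le N(B) < 2^{\nu+1}$ and for $s > 0$ put
\[
	c(B,s) \ := \ \Bigl\lceil \gamma N(B) - \sqrt{N(B)(s + \pi_{k,\nu})} \Bigr\rceil ,
\]
and put $c(B,s) := 0$ if $N(B) = 0$. Let $B_k(x)$ be the rightmost interval of generation $k$ contained in $(-\infty,x)$. We define
\[
	\ell_s(x) \ := \ \max_{k \in \Z} \, Y_{B_k(x) : c(B_k(x),s)}
\]
and denote its mirror image by $u_s(x)$. The bound $\ell_s(x)$ is non-increasing in $s$. Since $c(B,s) \ge 1$ requires $\log(1/v_k) < n$, only finitely many generations contribute. In particular, $\ell_s(x) = -\infty$ and $u_s(x) = \infty$ for large $|x|$.

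\begin{Lemma}
\label{lem:pointwise}
For any fixed $x \in \R$ and $s > 0$, each of the inequalities $\ell_s(x) \le Q(x-)$ and $u_s(x) \ge Q(x+)$ fails with probability at most $e^{-s}$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:pointwise}]
Let $q := Q(x-)$ and $B := B_k(x)$. If $X_i \in B$, then $W_i := \gamma - 1_{[Y_i \le q]}$ has conditional mean at most $0$. If $2^\nu \le N(B) < 2^{\nu+1}$ and $Y_{B:c(B,s)} > q$, then $S(B,q) \le c(B,s) - 1$, whence
\[
	\sum_{i \colon X_i \in B} W_i \ > \ \sqrt{2^\nu (s + \pi_{k,\nu})} .
\]
By \eqref{ineq:H2} with $M = 2^{\nu+1}$, this has probability at most $e^{-s-\pi_{k,\nu}}$. Now sum over $k$ and $\nu$. The second claim is the mirror image of the first.
\end{proof}

\paragraph{From pointwise bounds to a band.}
Let $\D_k := \{p2^{-k} \colon p \in \Z, |p| \le 4^k\}$ for $k \ge 1$, so that $\D := \bigcup_k \D_k$ is the set of dyadic rationals. For $z \in \D$, with $k$ minimal such that $z \in \D_k$, and for $j \in \Z$, put
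\[
	s_z := \log(12 \cdot 16^k/\alpha) , \qquad s_{z,j} := s_z + \log(1/v_j) .
\]
As $\# \D_k \le 3 \cdot 4^k$, we have $\sum_z e^{-s_z} \le \alpha/12$. We use three lower bounds, where $\sup \emptyset := -\infty$. The first one is
\[
	L^{(1)}(x) \ := \ \sup \bigl\{ \ell_{s_z}(z) \colon z \in \D, \, z \le x \bigr\} ,
\]
with mirror image $U^{(1)}$. The second one carries a good bound at $z$ to the left along a flat piece: $L^{(2)}(x)$ is the supremum of $L^{(1)}(z) - 2^{-j/2}$ over all $z \in \D \cap \XX$ with $z \ge x$ and all $j \in \Z$ such that
\begin{equation}
\label{ineq:rule2}
	\inf_{y \in [x,z]} \ell_{s_{z,j}}(y) \ > \ U^{(1)}(z) - 2^{-j/2} .
\end{equation}
The third one is meant for jumps. An interval $\Theta = [y_-,y_+]$ with endpoints $y_- \le y_+$ in $\D$ is called an enclosure for the level $r \in \D$ if
\[
	\min(U^{(1)}, u_{s_r}) < r \ \ \text{on} \ (-\infty,y_-)
	\quad\text{and}\quad
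	\max(L^{(1)}, \ell_{s_r}) > r \ \ \text{on} \ (y_+,\infty) .
\]
Let $L^{(3)}(x)$ be the supremum of
\[
	\inf_{y \in \Theta} \, \ell_{s_{r,k}}(y + 2^{-k})
\]
over all $r \in \D$, all enclosures $\Theta$ for $r$ and all $k \in \Z$ with $y_+ + 2^{-k} \le x$. Finally, $L := \max(L^{(1)},L^{(2)},L^{(3)})$, and $U$ is the mirror image of $L$.

\begin{Lemma}
\label{lem:coverage}
Under \eqref{eq:model}, the band $(L,U)$ is honest at level $1-\alpha$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:coverage}]
For $r \in \R$ let $\theta(r) := \sup\{y \colon Q(y) \le r\}$. This point is unknown but not random, and if it is finite, then $Q(\theta(r)-) \le r \le Q(\theta(r)+)$. For all $z,r \in \D$ and $j,k \in \Z$, we apply Lemma~\ref{lem:pointwise} as follows, omitting points which are not finite:
\begin{itemize}
\item both bounds at $z$, with $s = s_z$;
\item the lower bound at $\theta(Q(z) - 2^{-j/2})$, with $s = s_{z,j}$, if $z \in \XX$;
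\item both bounds at $\theta(r)$, with $s = s_r$;
\item the lower bound at $\theta(r) + 2^{-k}$, with $s = s_{r,k}$.
\end{itemize}
With probability at least $1 - 6\sum_z e^{-s_z} \ge 1 - \alpha/2$, all these bounds are correct. By symmetry, it suffices to show that $L \le Q$ on this event.

Clearly $L^{(1)}(x) \le Q(x-)$ and $U^{(1)}(x) \ge Q(x+)$ for all $x$. Next, let $(z,j)$ satisfy \eqref{ineq:rule2}, and put $h := 2^{-j/2}$. If $Q(x) \le Q(z) - h$, then $\theta := \theta(Q(z) - h)$ lies in $[x,z]$, and
\[
	\ell_{s_{z,j}}(\theta) \ \le \ Q(\theta-) \ \le \ Q(z) - h \ \le \ U^{(1)}(z) - h ,
\]
which contradicts \eqref{ineq:rule2}. Hence $Q(x) > Q(z) - h \ge L^{(1)}(z) - h$, and so $L^{(2)} \le Q$.

Finally, let $\Theta$ be an enclosure for $r$. If $\theta(r) = \infty$, then $L^{(1)} \le r$ everywhere. This is impossible, because $\ell_{s_r}(y) = -\infty$ for large $y$. Likewise $\theta(r) \ne -\infty$. At the point $\theta(r)$ we have $\max(L^{(1)},\ell_{s_r}) \le r \le \min(U^{(1)},u_{s_r})$, so $\theta(r) \in \Theta$. Thus the infimum in the definition of $L^{(3)}(x)$ is at most $\ell_{s_{r,k}}(\theta(r) + 2^{-k}) \le Q(x)$.
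\end{proof}

One may replace $\D$ with $\D_K$ and restrict all indices $j,k$ to $[-2K,2K]$. This affects none of our proofs, and the band can then be computed in polynomial time. No attempt has been made to optimize constants. Unlike the band of \citet{DL2022}, ours is not equivariant under monotone transformations of the axes.

\paragraph{Choosing the design: searches.}
For the rest of this section, suppose that $(0,1) \subset \XX$ is the region of interest and that each $X_i$ may be chosen in $(0,1)$. Mirror images now use $1 - X_i$ in place of $-X_i$.

A lower search has a level $r \in \R$, a margin $\eta \in \{1, 1/2, 1/4, \ldots\}$ and a depth $d \in \mathbb{N}$. It takes $N := 64 d/\eta^2$ new observations, which we label $1,\ldots,N$. Starting from $f_0 \equiv 1$ on $(0,1)$, it chooses $X_i$ to be the median of $f_{i-1}$ and sets
\[
	\xi_i := \gamma - 1_{[Y_i \le r]} , \qquad
	f_i(y) := f_{i-1}(y) \Bigl( 1 + \frac{\eta}{16} (\eta - \xi_i) \sign(y - X_i) \Bigr) .
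\]
Because $X_i$ is the median, $f_i$ is again a positive probability density. The output $x^+$ is the smallest $x \in 2^{-d}\Z \cap (0,1)$ such that
\[
	Z(x) := \sum_{i \colon X_i \le x} \xi_i \ \ge \ \eta N/4 ,
\]
and $x^+ := 1$ if there is none. The search errs if $x^+ < 1$ and $Q(x^+) \le r$. For each grid point $x$ with $Q(x) \le r$, inequality \eqref{ineq:H2} gives $\Pr(Z(x) \ge \eta N/4) \le e^{-8d}$. Consequently, given all earlier observations,
\begin{equation}
\label{ineq:search.errs}
	\Pr(\text{the search errs}) \ \le \ e^{-7d} .
\end{equation}
The mirror image is an upper search. Its output is a point $x^- \in [0,1)$, and it errs if $x^- > 0$ and $Q(x^-) \ge r$.

Searches are organized in programs, indexed by $A \in \{2,4,8,\ldots\}$. Let $d_o := \lceil \log(4n/\alpha) \rceil$, and let $H_o$ be the smallest integer power of $2$ with $H_o^3 \ge A^6 d_o/n$. If $H_o > 1$, program $A$ is skipped. Otherwise its scales are $H = 1, 1/2, \ldots, H_o$, with target depths $d(H) := d_o (H/H_o)^3$. Thus
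\begin{equation}
\label{ineq:depth}
	n/(8A^6) \ < \ d(H)/H^3 \ \le \ n/A^6 .
\end{equation}
At any moment, let $\tau^+(y)$ be the minimum of $1$ and the outputs of the program's lower searches with level at least $y$. Let $\tau^-(y)$ be the maximum of $0$ and the outputs of its upper searches with level at most $y$. Both functions are isotonic. The program is given in Table~\ref{tab:program}. It is terminated if the next search would raise its number of observations above $n/(8A)$.

Let $L^{(4)}(x)$ be the supremum of the levels of all lower searches, in all programs, with $x^+ \le x$ and $x^+ < 1$. The upper searches define $U^{(4)}$ in the same way.

\begin{table}
\[
	\begin{array}{|l|}
	\hline
	\text{for} \ H = 1, 1/2, \ldots, H_o \ \text{do} \\
	\quad \text{for} \ r \in H\Z \cap [-A,A] \ \text{do} \\
	\quad\quad \text{for} \ d = d_o, 2d_o, 4d_o, \ldots, d(H) \ \text{do} \\
	\quad\quad\quad \text{if} \ \tau^+(r - 2H) - \tau^-(r + 2H) > 2^{2 - d(H)} \ \text{then} \\
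	\quad\quad\quad\quad \text{run a lower search with level} \ r - 2H, \ \text{margin} \ H/A, \ \text{depth} \ d \\
	\quad\quad\quad\quad \text{run an upper search with level} \ r + 2H, \ \text{margin} \ H/A, \ \text{depth} \ d \\
	\hline
	\end{array}
\]
\caption{Program $A$. The innermost loop is called task $(H,r)$.}
\label{tab:program}
\end{table}

\paragraph{Choosing the design: sweeps.}
A sweep checks a guess for $Q$ point by point. Let $m := \lceil n^{1/3} \rceil$ and $G := 3 + \lfloor m/\log^2(n+2) \rfloor$. Take $\lfloor n/(8G) \rfloor$ observations at each knot $1/G, \ldots, (G-1)/G$; if this number is zero, the sweeps are skipped. Let $\hat{Q}$ be the linear interpolant of the sample $\gamma$-quantiles at the knots, with its two outer pieces extended to $0$ and $1$.

For $A \in \{2,4,8,\ldots\}$ with $A \le m$, put $\eta := A/m$ and $r_p := \hat{Q}(p/m) - A^2/m$. Lower sweep $A$ goes through the stages $p = 1,\ldots,m-1$ in this order. In stage $p$ it takes observations at $p/m$ until
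\begin{equation}
\label{ineq:sweep}
	\sum_{i \ \text{in stage} \ p} \bigl( \gamma - 1_{[Y_i \le r_p]} - \eta \bigr) \ \ge \ b_A := \frac{\log(8A/\alpha)}{8\eta} .
\end{equation}
Then the stage is passed. The sweep is terminated after at most $\lfloor n/(8A) \rfloor$ observations. Let $L^{(5)}(x)$ be the supremum of $r_p$ over all lower sweeps and their passed stages with $p/m \le x$. Upper sweeps and $U^{(5)}$ are the mirror images.

The programs, the knots, the lower sweeps and the upper sweeps each use at most $n/8$ observations. The remaining $n' \ge n/2$ observations are taken at $i/(n'+1)$, $1 \le i \le n'$. We call this the sequential design. With $(L,U)$ computed from all data and with $\alpha/2$ in place of $\alpha$, let
\[
	L^* := \max(L, L^{(4)}, L^{(5)}) , \qquad U^* := \min(U, U^{(4)}, U^{(5)}) .
\]
The only inputs of this procedure are $n$, $\gamma$ and $\alpha$.

\begin{Lemma}
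\label{lem:coverage2}
Under the sequential design, $(L^*,U^*)$ is honest at level $1-\alpha$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:coverage2}]
There are at most $n$ searches. By \eqref{ineq:search.errs}, the probability that one of them errs is at most $n e^{-7d_o} \le \alpha/4$. Now condition on everything observed before lower sweep $A$. Then the first index $p$ with $Q(p/m) \le r_p$, if there is one, is fixed, and the sweep can produce a false bound only by passing that stage. By \eqref{ineq:H1} with $\kappa = 8\eta$, this has probability at most $\alpha/(8A)$. Summing over $A$ and both kinds of sweeps gives at most $\alpha/4$, and Lemma~\ref{lem:coverage} accounts for the remaining $\alpha/2$.
\end{proof}

\section{Asymptotics}
\label{sec:Asymptotics}

Now let $n \to \infty$ with $\alpha$ and $\gamma$ fixed. The design may change with $n$, and we write $(L_n,U_n)$ and $(L_n^*,U_n^*)$ for the two bands. On a bounded interval $(a_o,b_o) \subset \XX$ we use the following two conditions, labelled as in \citet{DL2022}. Their condition (A) concerns the choice of intervals and has no counterpart here.

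\textbf{(B)} There are constants $C_1, C_2 > 0$ and numbers $\epsilon_n \in [1/n, C_2\rho_n]$ such that the following event $E_n$ has probability tending to one: $N(B) \ge C_1 n \Leb(B)$ for all intervals $B \subset (a_o,b_o)$ with length $\Leb(B) \ge \epsilon_n$.

\textbf{(C)} There are constants $D_1, D_2 > 0$ such that for $x \in (a_o,b_o)$ and $0 < h \le D_2$,
\[
	F(Q(x) - h \,|\, x) \ \le \ \gamma - D_1 h
	\quad\text{and}\quad
	F(Q(x) + h \,|\, x) \ \ge \ \gamma + D_1 h .
\]

The setting of \citet{DL2022} is that of a deterministic design with $\epsilon_n = C_2\rho_n$. For regular grids one can take $\epsilon_n = O(1/n)$. The sequential design satisfies (B) on $(0,1)$ with $C_1 = 1/4$ and $\epsilon_n = 4/n$, so our first theorem applies to $(L_n^*,U_n^*)$ as well. For $t,s > 0$ let
\[
	\Lambda_n(t) := \log \bigl( 2 + \min \{ |\log t|, |\log (nt)| \} \bigr) , \qquad
	\Delta_n(t,s) := \sqrt{\frac{s + \Lambda_n(t)}{nt}} .
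\]

\begin{Theorem}
\label{thm:any}
Assume \eqref{eq:model}, (B) and (C). The following statements hold with a constant $C$ depending only on $C_1$ and $D_1$. In (i) and (iii), $C'$ and $s_o$ are suitable constants not depending on $n$, the number $s \in [s_o, \log n]$ is arbitrary, and $t_n := 64\epsilon_n + C's/n$.

\noindent
(i) If $Q \equiv q$ on $(a_o,b_o)$, then with probability at least $1 - 14e^{-s} - o(1)$,
\begin{align*}
	L_n(x) \ &\ge \ q - C \Delta_n(x - a_o, s) \quad\text{for all} \ x \in [a_o + t_n, b_o) , \\
	U_n(x) \ &\le \ q + C \Delta_n(b_o - x, s) \quad\text{for all} \ x \in (a_o, b_o - t_n] .
\end{align*}

\noindent
(ii) Let $|Q(x) - Q(x')| \le \lambda |x - x'|^\beta$ on $(a_o,b_o)$, where $\beta \in (0,1]$ and $\lambda > 0$, and put $\delta_n := (\lambda^{-2}\rho_n)^{1/(2\beta+1)}$. With probability tending to one, $Q - L_n$ on $[a_o + \delta_n, b_o)$ and $U_n - Q$ on $(a_o, b_o - \delta_n]$ are at most $C \lambda^{1/(2\beta+1)} \rho_n^{\beta/(2\beta+1)}$.

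\noindent
(iii) If $Q$ has a jump at $x_o \in (a_o,b_o)$, then with probability at least $1 - 14e^{-s} - o(1)$,
\begin{align*}
	L_n(x) \ &\ge \ Q(x_o+) - C \Delta_n(x - x_o, s) \quad\text{for all} \ x \in [x_o + t_n, b_o) , \\
	U_n(x) \ &\le \ Q(x_o-) + C \Delta_n(x_o - x, s) \quad\text{for all} \ x \in (a_o, x_o - t_n] .
\end{align*}
\end{Theorem}

The choice $s = \sqrt{\log n}$ already implies the three bounds in Theorem~2 of \citet{DL2022}. For fixed $s$, their factor $\log(n)$ is replaced with $s + \Lambda_n(t)$. This is $O(\log\log n)$, and it is bounded if $t$ is of order $1$ or of order $1/n$. In particular, if $\epsilon_n = O(1/n)$, the band passes from one side of any level $r \in (Q(x_o-),Q(x_o+))$ to the other within distance $O_p(1/n)$ of $x_o$.

Part~(ii) cannot be improved with any deterministic design; see Section~\ref{sec:Lower}. The sequential design does improve it.

\begin{Theorem}
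\label{thm:sequential}
Consider the sequential design, and suppose that (C) and $|Q| \le R$ hold on $(0,1)$.

\noindent
(i) There are constants $c, C > 0$ depending only on $D_1, D_2, R$ such that with probability tending to one, simultaneously for all $\delta \in [e^{-cn}, 1/n]$,
\begin{align*}
	L_n^*(x) \ &\ge \ Q(x - \delta) - C \bigl( \log(1/\delta)/n \bigr)^{1/3} \quad\text{for all} \ x \in (\delta, 1) , \\
	U_n^*(x) \ &\le \ Q(x + \delta) + C \bigl( \log(1/\delta)/n \bigr)^{1/3} \quad\text{for all} \ x \in (0, 1-\delta) .
\end{align*}
The convergence is uniform over all models with the given $D_1, D_2, R$.

\noindent
(ii) Suppose that $Q$ has a derivative on $(0,1)$ which is H\"older continuous with exponent $\beta - 1 \in (0,1]$. Then there is a constant $C$ such that with probability tending to one, $Q - L_n^*$ on $[n^{-1/3},1)$ and $U_n^* - Q$ on $(0,1 - n^{-1/3}]$ are at most $C n^{-1/3}$.
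\end{Theorem}

Part~(i) bounds the L\'evy type distances of \citet{D2003} and needs no continuity. If $Q$ is H\"older continuous with exponent $\beta \le 1$ and constant $\lambda$, then $\delta = n^{-1/\beta}$ gives
\[
	\sup_{x \in (\delta, 1-\delta)} (U_n^* - L_n^*)(x) \ \le \ 2C (\rho_n/\beta)^{1/3} + 2\lambda/n .
\]
So $\beta$ affects only the constant. Even a modulus of continuity of order $1/\log(1/\delta)$ leads to the polynomial rate $n^{-1/4}$. If $Q(x_o-) < r < Q(x_o+)$, then $\delta = e^{-c'n}$ with small $c' > 0$ gives
\[
	U_n^*(x_o - 2e^{-c'n}) \ < \ r \ < \ L_n^*(x_o + 2e^{-c'n}) .
\]
Part~(ii) shows that at smooth curves, a band which is honest for all isotonic curves needs no logarithmic factor, even in the supremum norm.

In the proofs we drop the subscript $n$ from $L$, $U$, $\Lambda$ and $\Delta$, and we take $n$ sufficiently large. Conditions (B) and (C) are preserved under mirror images, so only the claims about lower bounds need to be proved. The definition of $\Lambda$ gives
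\begin{equation}
\label{ineq:Lambda}
	\Lambda \Bigl( \frac{1}{nt} \Bigr) = \Lambda(t) , \quad
	|\Lambda(t) - \Lambda(t')| \le \frac{|\log(t/t')|}{2} , \quad
	\log \frac{1}{v_k} \le 6 \Lambda(2^{-k}) .
\end{equation}
For the last inequality, note that $1/v_k \le 4(2 + \min\{|k|,|k-K|\})^2 \le 9 \exp(2\Lambda(2^{-k}))$ and $\Lambda \ge \log 2$. It follows that for $s \ge 1$, the function $\Delta(\cdot,s)$ is decreasing, and for $\kappa \ge 1$,
\begin{gather}
\label{ineq:Delta1}
	\Delta(t/\kappa, s) \le \kappa \Delta(t,s) , \qquad
	\Delta \bigl( t, 10(s + \Lambda(t)) \bigr) \le 4 \Delta(t,s) , \\
\label{ineq:Delta2}
	\Delta(\kappa s/n, s)^2 \le \bigl( 1 + \log(2 + \log\kappa) \bigr)/\kappa .
\end{gather}

\begin{Lemma}
\label{lem:width}
Assume (B) and (C). There is a constant $C_* \ge 1$, depending only on $C_1$ and $D_1$, with the following property. For fixed $a \in [a_o,b_o)$ and $s \ge 1$, on $E_n$ minus an event of probability at most $7e^{-s}$,
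\[
	\ell_{s'}(y) \ \ge \ Q(a+) - C_* \Delta(y - a, s')
\]
for all $s' \ge s$ and $y \in [a + 4\epsilon_n, b_o)$ such that $C_* \Delta(y-a,s') \le D_2$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:width}]
We may assume that $q := Q(a+)$ is finite. For each $k$, at most four intervals $B$ of generation $k$ lie in $(a, a + 2^{2-k}] \cap (a_o,b_o)$. For such a $B$, an integer $\nu \ge 0$ and $\sigma \in \{s, s+1, \ldots\}$, put
\[
	h \ := \ 2 D_1^{-1} \sqrt{2^{-\nu} (\sigma + \pi_{k,\nu})} .
\]
If $h \le D_2$, we discard the event that $2^\nu \le N(B) < 2^{\nu+1}$ and $Y_{B:c(B,\sigma)} \le q - h$. On this event $S(B,q-h) \ge c(B,\sigma)$, so
\begin{align*}
	S(B,q-h) - (\gamma - D_1 h) N(B) \
	&\ge \ D_1 h N(B) - \sqrt{N(B)(\sigma + \pi_{k,\nu})} \\
	&\ge \ \sqrt{2^\nu(\sigma + \pi_{k,\nu})} .
\end{align*}
By (C), $F(q - h \,|\, x) \le \gamma - D_1 h$ for $x \in B$. Hence \eqref{ineq:H2} bounds the probability of the event by $e^{-\sigma - \pi_{k,\nu}}$. The total discarded probability is at most $4e^{-s}/(1 - e^{-1}) \le 7e^{-s}$.

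Given $y$ and $s'$, let $t := y - a$. Choose $k$ with $t/4 \le 2^{-k} < t/2$, and choose $\sigma \in [s',s'+1)$. Then $B := B_k(y) \subset (a,y)$ is one of the intervals above, and $N(B) \ge C_1 n 2^{-k}$ on $E_n$. With $\nu := \lfloor \log_2 N(B) \rfloor$ and $j := \nu + k - K$, we have $2^j > C_1/2$ and $2^{-\nu} \le 8 \cdot 2^{-j}/(nt)$. By \eqref{ineq:Lambda},
\[
	2^{-\nu}(\sigma + \pi_{k,\nu}) \ \le \ \frac{8 \cdot 2^{-j}}{nt} \bigl( s' + 7 + 6\Lambda(t) + \log(1/w_j) \bigr) .
\]
Both $2^{-j}$ and $2^{-j}\log(1/w_j)$ are bounded on $\{j \colon 2^j > C_1/2\}$. Thus $h \le C_* \Delta(t,s')$ for a suitable $C_*$. If the latter number is at most $D_2$, then $\ell_{s'}(y) \ge \ell_\sigma(y) > q - h$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:any}]
By \eqref{ineq:Delta2}, we can make $\Delta(t,s)$ as small as we like, uniformly in $s \ge 1$ and $t \ge t_n/16$, by enlarging $C'$. In parts (i) and (iii), this ensures the proviso involving $D_2$ in each use of Lemma~\ref{lem:width}.

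For part~(i), fix $z \in \D$ in the middle third of $(a_o,b_o)$, and let $s_o := \max\{s_z, \log(12C_*)\}$. We apply Lemma~\ref{lem:width} at $a_o$ and its mirror image at $b_o$. For $x \in [a_o + t_n, b_o)$ put
\[
	t := x - a_o , \qquad \sigma := s + \Lambda(t) , \qquad \zeta := C_* \Delta(t,s) .
\]
Both $z - a_o$ and $b_o - z$ are at least $t/3$, so \eqref{ineq:Delta1} gives
\[
	L^{(1)}(z) \ge q - 3\zeta , \qquad U^{(1)}(z) \le q + 3\zeta .
\]
This settles the case $x \ge z$. If $x < z$, choose $j$ such that $h := 2^{-j/2} \in (8\zeta, 12\zeta]$. Then $1 \le nt h^2 \le 144 C_*^2 \sigma$, and \eqref{ineq:Lambda} yields
\[
	\Lambda(h^2) \ \le \ \Lambda(t) + \log(12 C_*) + \log(\sigma)/2 \ \le \ 3\sigma/2 .
\]
Hence $s_{z,j} \le s + 6\Lambda(h^2) \le 10\sigma$. For all $y \in [x,z]$ we obtain
\[
	\ell_{s_{z,j}}(y) \ \ge \ q - C_* \Delta(t, 10\sigma) \ \ge \ q - 4\zeta \ > \ U^{(1)}(z) - h .
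\]
So \eqref{ineq:rule2} holds, and $L^{(2)}(x) \ge L^{(1)}(z) - h \ge q - 15\zeta$.

For part~(ii), choose $k$ with $\delta_n/4 < 2^{-k} \le \delta_n/2$. We apply Lemma~\ref{lem:width} with $s = 5\log n$ at the $O(n)$ multiples of $2^{-k}$ in $(a_o,b_o)$. For $x \in [a_o + \delta_n, b_o)$, let $z$ be the largest multiple of $2^{-k}$ with $z \le x$, and let $a := z - 2^{-k} > x - \delta_n$. Then $z \in \D_k$ and $s_z \le 5 \log n$. Therefore
\[
	L^{(1)}(x) \ \ge \ Q(a) - C_* \Delta(2^{-k}, 5\log n) \ \ge \ Q(x) - \lambda\delta_n^\beta - 5C_* \sqrt{\rho_n/\delta_n} .
\]
Both $\lambda\delta_n^\beta$ and $\sqrt{\rho_n/\delta_n}$ are equal to $\lambda^{1/(2\beta+1)}\rho_n^{\beta/(2\beta+1)}$.

For part~(iii), fix $r, z, z' \in \D$ with $Q(x_o-) < r < Q(x_o+)$ and $a_o < z < x_o < z' < b_o$, and let $s_o := \max\{s_r, s_z, s_{z'}\}$. We apply Lemma~\ref{lem:width} and its mirror image at $x_o$. Let $t_o := t_n/16 \ge 4\epsilon_n$, with $C'$ so large that $C_* \Delta(t_o,s)$ is smaller than both $Q(x_o+) - r$ and $r - Q(x_o-)$. Then $\ell_s > r$ on $[x_o + t_o, b_o)$, an interval which contains $z'$. Hence $\max(L^{(1)}, \ell_{s_r}) > r$ on $[x_o + t_o, \infty)$. Likewise, $\min(U^{(1)}, u_{s_r}) < r$ on $(-\infty, x_o - t_o]$. Thus $r$ has an enclosure $\Theta \subset [x_o - 2t_o, x_o + 2t_o]$.

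For $x \in [x_o + t_n, b_o)$, put $t := x - x_o \ge 16 t_o$ and $\sigma := s + \Lambda(t)$, and choose $k$ with $t/4 < 2^{-k} \le t/2$. Then $\Theta + 2^{-k} \subset [x_o + t/8, x]$ and $s_{r,k} \le s + 6(\Lambda(t) + 1) \le 10\sigma$. By \eqref{ineq:Delta1},
\[
	L^{(3)}(x) \ \ge \ Q(x_o+) - C_* \Delta(t/8, 10\sigma) \ \ge \ Q(x_o+) - 32 C_* \Delta(t,s) .
	\qedhere
\]
\end{proof}

The searches are analyzed in terms of the inverse function $\tau(r) := \Leb\{x \in (0,1) \colon Q(x) \le r\}$. Note that $F(r \,|\, x)$ need not be monotone in $x$, so we cannot refer to results on search with monotone probabilities.

\begin{Lemma}
\label{lem:search}
Assume (C) on $(0,1)$, and let $2\eta/D_1 \le \min(H, D_2)$. For a lower and an upper search with level $r$, margin $\eta$ and depth $d$, each of the inequalities
\[
	x^+ \ \le \ \tau(r + H) + 2^{1-d} , \qquad x^- \ \ge \ \tau(r - H) - 2^{1-d}
\]
fails with probability at most $e^{-2d}$, given the observations preceding the search.
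\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:search}]
We use only that $Q \ge r + H$ to the right of $\tau(r+H)$. Since $Q \le r - H$ to the left of $\tau(r-H)$, the claim about $x^-$ then follows by symmetry.

Let $x$ be the smallest multiple of $2^{-d}$ with $x - 2^{-d} \ge \tau(r+H)$. It suffices to show that $x^+ \le x$, and we may assume that $x < 1$. Let $\sigma_i \in [-1,1]$ be the average of $\sign(y - X_i)$ over $y \in I := (x - 2^{-d}, x]$. Since $\log(1+a) \ge a - a^2$ for $|a| \le 1/2$, and since $|\eta - \xi_i| \le 2$ and $N\eta^2/64 = d$,
\[
	\log f_N(y) \ \ge \ \frac{\eta}{16} \sum_{i=1}^N (\eta - \xi_i) \sign(y - X_i) - d .
\]
As $f_N$ is a probability density, Jensen's inequality shows that the average of $\log f_N$ over $I$ is at most $\log(2^d) \le d$. Hence, for every outcome,
\begin{equation}
\label{ineq:regret}
	\sum_{i=1}^N (\eta - \xi_i) \sigma_i \ \le \ 32 d/\eta \ = \ \eta N/2 .
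\end{equation}
Now consider $V_i := \xi_i 1_{[X_i \le x]} + (\eta - \xi_i)\sigma_i$. If $X_i \le x - 2^{-d}$, then $V_i = \eta$. Otherwise $Q(X_i) \ge r + H$, and (C) shows that $\xi_i$ has conditional mean at least $2\eta$. In that case $V_i = \xi_i - \eta$ for $X_i > x$, and $V_i = (1 - \sigma_i)\xi_i + \eta\sigma_i$ for $X_i \in I$. So $V_i$ always has conditional mean at least $\eta$ and conditional range at most $2$. By \eqref{ineq:H2}, $\sum_i V_i \ge 3\eta N/4$ except with probability $\exp(-\eta^2 N/32) = e^{-2d}$. Subtracting \eqref{ineq:regret} gives $Z(x) \ge \eta N/4$, so $x^+ \le x$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sequential}]
For part~(i), fix a power of two
\[
	A \ \ge \ \max \bigl\{ 256, \, R + 3, \, 2/D_1, \, 2/(D_1D_2) \bigr\} .
\]
Let program $A$ run to its end, with fictitious further observations from the same model if necessary. It performs $O(1/H_o) = o(n)$ searches, each of depth at least $\log n$. By \eqref{ineq:search.errs} and Lemma~\ref{lem:search}, with probability $1 - O(1/n)$ none of them errs, and each one satisfies the conclusion of Lemma~\ref{lem:search} with $H$ equal to its scale. We work on this event and shall show that no fictitious observations are needed.

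At all times $\tau^- \le \tau \le \tau^+$, and as time goes on, $\tau^+$ decreases and $\tau^-$ increases. Put $\mu(y,H) := \tau(y+H) - \tau(y-H)$. After the two searches of depth $d$ in task $(H,r)$,
\begin{equation}
\label{ineq:progress}
	\tau^+(r - 2H) - \tau^-(r + 2H) \ \le \ 2^{2-d} - \mu(r,H) .
\end{equation}
So from the end of this task on, the left hand side is at most $2^{2-d(H)}$. We claim that once scale $H$ is completed, for all $y \in \R$,
\begin{equation}
\label{ineq:completed}
	\tau^+(y) \le \tau(y + 5H) + 2^{2-d(H)} , \qquad
	\tau^-(y) \ge \tau(y - 5H) - 2^{2-d(H)} .
\end{equation}
Indeed, let $r$ be the smallest point of $H\Z \cap [-A,\infty)$ with $r - 2H \ge y$. If $r > A$, then $\tau(y+5H) = 1$. Otherwise $\tau^+(y) \le \tau^+(r - 2H) \le \tau(r + 2H) + 2^{2-d(H)}$, where either $r + 2H < y + 5H$, or $r = -A$ and $\tau(r + 2H) = 0$. This proves the first inequality, and the second is analogous.

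Next we count observations. Let $d^*(H,r)$ be the largest depth used in task $(H,r)$, or $0$ if the task involves no search or does not exist. Since depths are doubled, the task takes at most $256 A^2 d^*(H,r)/H^2$ observations. For $r \in H\Z$ and $y \in [r - H/2, r + H/2)$, let $a_H(y) := d^*(H,r)/d(H) \in [0,1]$. By \eqref{ineq:depth}, the total number of observations is at most
\begin{equation}
\label{eq:cost}
	\frac{256\, n}{A^4} \int_{-A-1/2}^{A+1/2} \sum_H a_H(y) \, dy .
\end{equation}
The point is that at each level $y$ only a few scales are expensive. Fix $y$, and for each $H$ let $r$ be the corresponding point of $H\Z$. Let $H_*$ be the largest scale with $\mu(y, 8H_*) \le 2^{-d(H_*)}$, and let $H_* := H_o/2$ if there is none.

If $H < H_*$, then scale $H_*$ is completed before task $(H,r)$ starts. By \eqref{ineq:completed},
\[
	\tau^+(r - 2H) - \tau^-(r + 2H) \ \le \ \tau^+(y) - \tau^-(y) \ \le \ 9 \cdot 2^{-d(H_*)} \ \le \ 2^{2-d(H)} ,
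\]
because $d(H_*) \ge 8d(H)$. Hence $a_H(y) = 0$. If $H \ge 32H_*$, then $2H_*$ is a scale, and
\[
	\mu(r,H) \ \ge \ \mu(y,H/2) \ \ge \ \mu(y,16H_*) \ > \ 2^{-d(2H_*)} .
\]
By \eqref{ineq:progress} and $d_o \ge 2$, the task uses no depth beyond $2d(2H_*)$. Thus $a_H(y) \le 2(2H_*/H)^3$, and these terms sum to less than $1$. At most five scales remain, so $\sum_H a_H(y) \le 6$. Therefore \eqref{eq:cost} is at most $1536(2A+1)n/A^4 \le n/(8A)$, and the actual program runs to its end.

Now let $\delta \in [e^{-cn},1/n]$ with $c := 1/(16A^6)$. By \eqref{ineq:depth}, there is a smallest scale $H$ with $2^{2-d(H)} \le \delta$. It satisfies $d(H) \le \max\{d_o, 8\log_2(4/\delta)\}$, and so \eqref{ineq:depth} gives $5H \le C(\log(1/\delta)/n)^{1/3}$. For $x \in (\delta,1)$ and any $y < Q(x-\delta) - 5H$ we have $\tau(y + 5H) \le x - \delta$. Then $\tau^+(y) \le x$ by \eqref{ineq:completed}, which implies that $L^{(4)}(x) \ge y$. This proves part~(i).

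For part~(ii), each knot receives $M \sim m^2 \log^2(n)/8$ observations. By (C) and \eqref{ineq:H2}, a given sample quantile has error larger than $1/(6m)$ with probability at most $2\exp(-MD_1^2/(18m^2)) = o(1/n)$. Interpolation and extension magnify these errors by a factor of at most $3$. Applied to $Q$ itself, they cause an error $O(G^{-\beta}) = o(1/m)$, because $\beta > 1$. So with probability tending to one, $|\hat{Q} - Q| \le 1/m$ on $(0,1)$. We condition on such a $\hat{Q}$.

Fix a power of two $A \ge 2$ with $D_1(A^2 - 1) \ge 2A$ and $\log(8A/\alpha) \le A/4$, and consider lower sweep $A$. Since $r_p \le Q(p/m) - (A^2-1)/m$, condition (C) shows that every summand in \eqref{ineq:sweep} has conditional mean at least $\eta = A/m$. Suppose that the sweep uses all of its $N := \lfloor n/(8A) \rfloor$ observations without passing the last stage. Each stage contributes at most $b_A + 1$, so the $N$ summands add up to at most
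\[
	m(b_A + 1) \ \le \ m^2/32 + m \ \le \ N\eta/2 ,
\]
as $N\eta \sim m^2/8$. By \eqref{ineq:H2}, this has probability at most $\exp(-N\eta^2/2) \to 0$. If all stages are passed, then for $x \in [1/m,1)$ and $p := \lfloor mx \rfloor$,
\[
	L^{(5)}(x) \ \ge \ r_p \ \ge \ Q(x) - \bigl( A^2 + 1 + \sup Q' \bigr)/m .
	\qedhere
\]
\end{proof}

\section{Lower bounds}
\label{sec:Lower}

Let $\XX = [0,1]$, and let $\Pr_Q$ refer to the model $Y_i = Q(X_i) - \Phi^{-1}(\gamma) + \varepsilon_i$. Here $\Phi$ is the standard Gaussian distribution function, and $\varepsilon_i \sim \Phi$ is independent of $\FF_{i-1}$. Condition (C) holds with constants depending only on $\gamma$. A design is any rule, possibly randomized, which selects $X_i$ from the earlier observations. Let $L_n$ be any lower bound with $\Pr_Q(L_n \le Q) \ge 1 - \alpha$ for all isotonic $Q$, and put
\[
	\Gamma_n(Q,\delta) \ := \ \sup_{x \in [1/4,3/4]} \bigl( Q(x - \delta) - L_n(x) \bigr) .
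\]

\begin{Theorem}
\label{thm:lower}
In (i)--(iv), the stated event has $\Pr_Q$-probability at least $1 - \alpha - o(1)$ for a suitable constant $c > 0$. The isotonic function $Q \colon [0,1] \to [0,1]$ may depend on $n$.

\noindent
(i) For $X_i = i/n$ and $Q = 1_{(1/2,1]}$, there is a $t \in [n^{-2/3}, n^{-1/3}]$ such that $L_n(1/2 + t) \le 1 - c\sqrt{\log\log(n)/(nt)}$.

\noindent
(ii) For any deterministic design and $\beta \in (0,1]$, some $Q$ with H\"older exponent $\beta$ and constant $3$ satisfies $\Gamma_n(Q,0) \ge c\rho_n^{\beta/(2\beta+1)}$. For $\beta = 1$ one can take $Q(x) = x$.

\noindent
(iii) For any design, some $Q$ with Lipschitz constant $2$ satisfies $\Gamma_n(Q,0) \ge c\rho_n^{1/3}$.

\noindent
(iv) For any design and any $\delta_n \in [e^{-n},1/n]$, some $Q$ satisfies $\Gamma_n(Q,\delta_n) \ge c(\log(1/\delta_n)/n)^{1/3}$.

\noindent
(v) For any design, any $c > 0$ and $Q(x) = x$,
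\[
	\Pr_Q \bigl( \Gamma_n(Q,0) \ge c n^{-1/3} \bigr) \ \ge \ 1 - \alpha - c^{3/2} - o(1) .
\]
\end{Theorem}

Part~(i) shows that the iterated logarithm in Theorem~\ref{thm:any}~(i) and (iii) cannot be removed. By parts (iv) and (v), both rates in Theorem~\ref{thm:sequential} are optimal, the first one for each $\delta$. By part~(iii), the rate $\rho_n^{1/3}$ is optimal for every $\beta \le 1$, so the logarithm disappears exactly for $\beta > 1$. Part~(ii) shows that deterministic designs attain neither the rate $\rho_n^{1/3}$ for $\beta < 1$ nor the rate $n^{-1/3}$ for $\beta > 1$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
We use standard change of measure arguments. For any design and bounded $g$ and $Q$,
\[
	\frac{d\Pr_g}{d\Pr_Q} = e^{T - V/2}
	\quad\text{with}\quad
	T := \sum_i (g - Q)(X_i)\varepsilon_i , \quad V := \sum_i (g - Q)(X_i)^2 ,
\]
and $\Ex_Q \exp(\kappa T - \kappa^2 V/2) = 1$ for all $\kappa \in \R$.

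First let the design be deterministic, and write $\langle f,g \rangle := \sum_i f(X_i)g(X_i)$. For isotonic $g_1,\ldots,g_M$ and points $x_1,\ldots,x_M$, the event $E$ that $L_n(x_p) > g_p(x_p)$ for all $p$ has probability at most $\alpha$ under each $\Pr_{g_p}$. The Cauchy--Schwarz inequality, applied to the average likelihood ratio, gives
\begin{equation}
\label{ineq:chi2}
	\Pr_Q(E) \le \alpha + \chi , \qquad
	\chi^2 := M^{-2} \sum_{p,p'} \bigl( \exp \langle g_p - Q, g_{p'} - Q \rangle - 1 \bigr) .
\end{equation}

For part~(i), consider the numbers $t_k = 4^k/n$ in $[n^{-2/3},n^{-1/3}]$. Their number $M$ is of order $\log n$. With $\mu := \sqrt{\log(M)/2}$, let $x_k := 1/2 + t_k$ and $g_k := Q - \mu 2^{-k} 1_{(1/2,x_k]}$. These functions are isotonic for large $n$, and $\langle g_j - Q, g_k - Q \rangle = \mu^2 2^{-|j-k|}$. By convexity,
\[
	\chi^2 \ \le \ M^{-2} \sum_{j,k} 2^{-|j-k|} e^{\mu^2} \ \le \ 3M^{-1/2} \ \to \ 0 .
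\]
Since $\mu 2^{-k} = \mu/\sqrt{nt_k}$, the claim follows from \eqref{ineq:chi2}.

In the other parts we divide $(1/4,3/4]$ into $m$ left-open, right-closed cells of length $h := 1/(2m)$.

For part~(ii), divide each cell into $k := \lfloor h^{1-1/\beta} \rfloor$ equal subcells of the same type. Let $I_p$ be a subcell of cell $p$ with the fewest design points. Let $Q$ be the continuous function which equals $x$ outside $(1/4,3/4]$, rises linearly by $h$ on each $I_p$, and is flat elsewhere. Its slope is at most $k$, and $|Q(x) - x| \le h$. So its increment over a distance $t$ is at most $kt \le t^\beta$ if $t \le h^{1/\beta}$, and at most $t + 2h \le 3t^\beta$ otherwise. For $\beta = 1$ we have $Q(x) = x$.

Let $g_p$ equal $Q(\inf I_p)$ on $I_p$ and $Q$ elsewhere, and let $x_p := \max I_p$, so that $g_p(x_p) = Q(x_p) - h$. At least $m/2$ indices $p$ satisfy $N(I_p) \le 2n/(mk)$. Using only these in \eqref{ineq:chi2}, we get $\chi^2 \le (2/m)\exp(8nh^{2+1/\beta})$. This tends to zero if $h \sim 2c\rho_n^{\beta/(2\beta+1)}$ with small $c$.

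For part~(iii) and $\omega \in \{0,1\}^m$, let $Q_\omega(x) := x + \sum_p \omega_p \phi_p(x)$, where $\phi_p(x)$ is the distance from $x$ to the complement of cell $p$. Let $\hat\omega_p$ indicate whether $L_n(x) > x$ at the midpoint of cell $p$. If $L_n \le Q_\omega$ and $\Gamma_n(Q_\omega,0) < h/2$, then $\hat\omega = \omega$. So it suffices to show that the average $\bar{P}$ of $\Pr_\omega(\hat\omega = \omega)$ over all $\omega$ tends to zero, where $\Pr_\omega := \Pr_{Q_\omega}$.

Let $\omega^p$ be $\omega$ with its $p$-th entry changed, and write $d\Pr_{\omega^p}/d\Pr_\omega = e^{T_p - V_p/2}$. For every outcome, at least $m/2$ cells contain at most $2n/m$ design points, and for these $V_p \le v := nh^3$. For $w > 0$, Markov's inequality for $e^{-T_p - V_p/2}$ gives $\Pr_\omega(V_p \le v, \, e^{T_p - V_p/2} < w) \le we^v$. Hence
\begin{align*}
	\sum_p \Pr_{\omega^p}(\hat\omega = \omega) \
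	&\ge \ w \sum_p \bigl( \Pr_\omega(\hat\omega = \omega, V_p \le v) - we^v \bigr) \\
	&\ge \ wm \bigl( \Pr_\omega(\hat\omega = \omega)/2 - we^v \bigr) .
\end{align*}
The average of the left hand side over $\omega$ is at most $1$. With $w := (me^v)^{-1/2}$ we obtain $\bar{P} \le 4\sqrt{e^v/m}$, which tends to zero for $h \sim \rho_n^{1/3}/2$.

For part~(iv), put $\delta := \delta_n$, $d := \log(1/\delta)$ and $m := \lceil (n/d)^{1/3} \rceil$. Then $(d/n)^{1/3}/4 \le h \le (d/n)^{1/3}/2$, and $M := \lfloor h/(2\delta) \rfloor \ge e^{d/2}$ for large $n$. Consider the $M^m$ functions $Q_\theta(x) := h\sum_p 1_{[x \ge \theta_p]}$, where $\theta_p$ is one of the positions $1/4 + (p-1)h + 2\delta j$, $0 \le j < M$. Let $\hat\theta_p$ be the first of these positions $y$ with $L_n(y + \delta) > (p-1)h$, or the last position if there is none. If $L_n \le Q_\theta$ and $\Gamma_n(Q_\theta,\delta) < h$, then $\hat\theta = \theta$.

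Any two of the $Q_\theta$ differ by at most $h$. So if $\Pr_*$ is one of the corresponding distributions $\Pr_\theta$, then $\Ex_* (d\Pr_\theta/d\Pr_*)^2 \le e^{nh^2} \le e^{md/4}$. Two applications of the Cauchy--Schwarz inequality give
\[
	M^{-m} \sum_\theta \Pr_\theta(\hat\theta = \theta) \
	\le \ e^{md/8} M^{-m} \sum_\theta \Pr_*(\hat\theta = \theta)^{1/2} \
	\le \ e^{md/8} M^{-m/2} .
\]
This is at most $e^{-md/8} \to 0$, which proves part~(iv).

For part~(v), take $m := \lfloor n^{1/3}/(2c) \rfloor$, so that $h \ge cn^{-1/3}$. Let $g_p$ and $x_p$ be as in part~(ii) with $\beta = 1$. The Kullback--Leibler divergences $\Ex_Q \log(d\Pr_Q/d\Pr_{g_p})$ sum to at most $nh^2/2$, so one of them is at most $nh^3 = c^3 + o(1)$. For this $p$, the event $\Gamma_n(Q,0) < h$ implies $L_n(x_p) > g_p(x_p)$, which has $\Pr_{g_p}$-probability at most $\alpha$. Pinsker's inequality completes the proof.
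\end{proof}

\end{document}
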